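# On Decreasing Elasticity: The Logarithmic Brunn–Minkowski Inequality for Symmetric Product Laws and Symmetric Self-Decomposable Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elasticity of a positive random variable with distribution function $F$ and density $f$ is $e(x)=xf(x)/F(x)$. It decreases for many standard distributions, though not for all. We show that this property decides which products of symmetric laws satisfy the logarithmic Brunn–Minkowski inequality on origin-symmetric convex bodies. For $n\ge2$ independent, symmetric, nondegenerate variables $X_i$, the inequality holds if and only if every $|X_i|$ has a nonincreasing elasticity bounded by one. The same condition characterizes the (B) inequality and its strong form. We deduce the logarithmic, (B) and dimensional Brunn–Minkowski inequalities for every symmetric self-decomposable law on $\mathbb R^N$. We also show that a real Lévy process, symmetric or nondecreasing, is self-decomposable exactly when its absolute value has nonincreasing elasticity at all times. The main tool is a new inequality of Prékopa type. Above dimension two, the proofs take as an input the logarithmic Brunn–Minkowski inequality for volume, established in a 2026 preprint of OpenAI.

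## 1. Introduction

The elasticity function of a positive random variable is

$$e(x)=\frac{xf(x)}{F(x)}=\frac{d\log F(x)}{d\log x},\tag{1}$$

that is, $x$ times the reversed hazard rate (see Veres-Ferrer and Pavía [1] and Oliveira and Torrado [2]). Agbokou [3] checked that it decreases for the uniform, Weibull, Burr, gamma and log-normal laws, and suggested that it might always do so. Section 2 gives simple counterexamples. The underlying question remains: which mechanisms force the elasticity to decrease, and when does the property survive the aggregation of independent quantities?

For the norm of a random vector, this question belongs to convex geometry. Throughout, a *body* is a compact convex set $K=-K$ with nonempty interior, and $h_K$ is its support function. A measure $\mu$ satisfies the *(B) inequality* if $t\mapsto\mu(e^tK)$ is log-concave for every body $K$. If $X$ has law $\mu$, this says precisely that every norm of $X$ has nonincreasing elasticity.

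For bodies $K,L$ and $t\in\mathbb R$, define the body

$$K^{1-t}L^t=\{x:\ \langle x,\xi\rangle\le h_K(\xi)^{1-t}h_L(\xi)^t\ \text{ for all }\xi\ne0\}.$$

The *logarithmic Brunn–Minkowski inequality* for $\mu$ states that, for all bodies $K,L$,

$$\mu(K^{1-\lambda}L^\lambda)\ge\mu(K)^{1-\lambda}\mu(L)^\lambda,\qquad 0<\lambda<1.\tag{2}$$

Taking for $L$ a dilate of $K$ gives the (B) inequality.

Cordero-Erausquelin, Fradelizi and Maurey [4] proved the (B) inequality for the standard Gaussian measure, in a *strong* form in which the coordinates are dilated separately. Eskenazis, Nayar and Tkocz [5] extended this to products of Gaussian scale mixtures whose logarithmic scale has a log-concave density. They asked whether that hypothesis can be omitted. It holds for symmetric stable laws of index at most one and fails for indices in $(1,2)$. Cordero-Erausquelin and Rotem [6] treated the radial densities $e^{-w(|x|)}$ with $w(e^t)$ increasing and convex.

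Böröczky, Lutwak, Yang and Zhang [7] conjectured (2) for volume and proved it in the plane. Saroglou [8] showed that the case of volume implies that of every even log-concave density. The preprint [9] proves the conjecture in all dimensions.

These works give sufficient conditions, each resting on a convexity property of a density. This article gives a necessary and sufficient condition for products, and the condition involves only the elasticities. The main results, which use [9] above dimension two, are the following.

1. A product of $n\ge2$ symmetric nondegenerate laws on $\mathbb R$ satisfies (2) if and only if the absolute value of each coordinate has a nonincreasing elasticity bounded by one. This is also equivalent to the (B) inequality and to its strong form (Theorem 5).
2. Every symmetric self-decomposable law on $\mathbb R^N$ satisfies (2) and the Brunn–Minkowski inequality with exponent $1/N$ on bodies (Theorem 6).
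3. Among real Lévy processes that are symmetric or nondecreasing, nonincreasing elasticity of the absolute value at all times characterizes self-decomposability (Theorem 7).

Self-decomposable laws are the limits of normalized partial sums of independent, uniformly negligible terms. The symmetric ones include the symmetric stable and tempered stable laws, the multivariate Student laws, and all their convolutions. They need not be log-concave, radial or Gaussian mixtures.

The new ingredient is Lemma 11. It is a Prékopa inequality for the integral of a product of two derivatives, with concavity assumed only for the primitives.

## 2. Behavior of the Elasticity: Two Classes and Some Examples

Let $R\ge0$ have distribution function $F$. We write $R\in\mathcal D$, and say that $R$ has *nonincreasing elasticity*, if

$$F(x^{1-\lambda}y^\lambda)\ge F(x)^{1-\lambda}F(y)^\lambda,\qquad x,y>0,\quad 0<\lambda<1.\tag{3}$$

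Thus $u\mapsto\log F(e^u)$ is concave. We take the right derivative in (1), and put $e(x)=+\infty$ where $F(x)=0$.

We write $R\in\mathcal D_1$ if in addition $e\le1$ on $(0,\infty)$, that is, if $F(x)/x$ is nonincreasing. The variable $R=0$ belongs to both classes.

### 2.1. Standard Distributions

The five families of [3] lie in $\mathcal D$, so membership of $\mathcal D_1$ is decided by $e(0+)$.

| Distribution | $e(0+)$ | In $\mathcal D_1$ |
|---|---|---|
| Uniform on $[a,b]$ | $1$ if $a=0$, otherwise $+\infty$ | iff $a=0$ |
| Weibull with shape $\beta$ | $\beta$ | iff $\beta\le1$ |
| Burr, $F(x)=1-(1+x^\kappa/\lambda)^{-\alpha}$ | $\kappa$ | iff $\kappa\le1$ |
| Gamma with shape $k$ | $k$ | iff $k\le1$ |
| Log-normal | $+\infty$ | never |

### 2.2. Prescribed Elasticity

Let $e:(0,\infty)\to[0,1]$ be nonincreasing and right-continuous, with $\int_1^\infty e(y)\,dy/y<\infty$. Then

$$F(x)=\exp\Big(-\int_x^\infty e(y)\,\frac{dy}{y}\Big)$$

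defines a member of $\mathcal D_1$. Its density $eF/x$ jumps wherever $e$ does, possibly on a dense set.

The simplest example is $U^{1/c}$, with $U$ uniform on $[0,1]$ and $0<c\le1$. Its elasticity is $c$ on $(0,1)$ and zero afterwards. These variables will be used to build the self-decomposable laws.

### 2.3. Mixtures

The distribution function $F(x)=(\sqrt x+x)/2$ on $[0,1]$ has a decreasing density. Its elasticity $(\frac12+\sqrt x)/(1+\sqrt x)$ is nevertheless strictly increasing on $(0,1)$.

Next, let $X_\varepsilon$ have law $\frac12\mathcal N(0,\varepsilon^2)+\frac12\mathcal N(0,1)$. As $\varepsilon\to0$, $|X_\varepsilon|$ converges in law to a nondegenerate variable with an atom at zero. By Lemma 10 below, $|X_\varepsilon|\notin\mathcal D$ for small $\varepsilon$.

*Remark 1.* The suggestion in [3] is therefore false in general, and the hypothesis in [5] cannot simply be omitted. For a Gaussian scale mixture $X$, the function $\mathbb P(|X|\le x)/x$ is always nonincreasing. Theorem 5 thus gives the exact replacement for that hypothesis: $|X_i|\in\mathcal D$ for each $i$.

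## 3. Elasticity of Sums and of Norms

### 3.1. Assumptions

*(1) The model assumptions.*

**A₁.** The real random variables $X_1,\dots,X_n$ are independent and symmetric, and none is almost surely zero.

**A₂.** $|X_i|\in\mathcal D_1$ for every $i$.

**A₃.** The vector $Z$ is independent of $(X_1,\dots,X_n)$ and has an even log-concave density on $\mathbb R^d$. We allow $d=0$, in which case $Z$ is absent.

*(2) The results quoted from the literature.*

**(V)** If $\psi$ is an even log-concave function on a Euclidean space, not necessarily integrable, then $\psi(x)\,dx$ satisfies (2). This is [9, Theorem 1.1] combined with [8, Theorem 3.1]. In dimension at most two it follows from [7, 8].

**(P)** Marginals of log-concave functions are log-concave (Prékopa [10]).

**(S)** A random vector $X$ is *self-decomposable* if, for each $c\in(0,1)$, it has the law of $cX+Y_c$ with $Y_c$ independent of $X$. This holds if and only if $X$ is infinitely divisible with a Lévy measure of the form

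$$\nu(B)=\int_{S^{N-1}}\varsigma(d\xi)\int_0^\infty 1_B(r\xi)\,k_\xi(r)\,\frac{dr}{r}.\tag{4}$$

Here $\varsigma$ is a finite measure, and $k_\xi(r)\ge0$ is measurable in $\xi$ and nonincreasing in $r$ (Sato [11, Theorem 15.10]).

*Remark 2.* Theorem 5 for uniform variables, applied to small bodies, is the inequality (2) for volume. An input of the strength of (V) is therefore unavoidable.

### 3.2. Main Results

For $\tau\in\mathbb R^n$, let $\mu^\tau$ be the law of $(Z,e^{\tau_1}X_1,\dots,e^{\tau_n}X_n)$.

**Proposition 3.** *Under A₁–A₃, for all bodies $K,L\subset\mathbb R^{d+n}$, all $\sigma,\tau\in\mathbb R^n$ and $0<\lambda<1$,*

$$\mu^{(1-\lambda)\sigma+\lambda\tau}(K^{1-\lambda}L^\lambda)\ge\mu^\sigma(K)^{1-\lambda}\,\mu^\tau(L)^\lambda.\tag{5}$$

**Proposition 4.** *Let $X,Y$ be independent symmetric real variables, neither almost surely zero. If $|aX+bY|\in\mathcal D$ for all real $a,b$, then $|X|$ and $|Y|$ belong to $\mathcal D_1$.*

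Together, the two propositions classify the products of symmetric laws.

**Theorem 5.** *Let $n\ge2$, assume A₁, and put $X=(X_1,\dots,X_n)$. The following are equivalent.*

*(i) $|X_i|\in\mathcal D_1$ for every $i$.*

*(ii) The law of $X$ satisfies the logarithmic Brunn–Minkowski inequality (2).*

*(iii) For every body $K$, the function $\tau\mapsto\mathbb P\big((e^{\tau_1}X_1,\dots,e^{\tau_n}X_n)\in K\big)$ is log-concave on $\mathbb R^n$.*

*(iv) $\|X\|\in\mathcal D$ for every norm on $\mathbb R^n$.*

*(v) $|aX_i+bX_j|\in\mathcal D$ for all $i\ne j$ and all real $a,b$.*

Let $\mathcal C_N$ be the closure, under weak convergence of probability measures on $\mathbb R^N$, of the set of laws of

$$TZ+\sum_{i=1}^nX_iv_i.\tag{6}$$

Here $d$ and $n$ are arbitrary, A₁–A₃ hold, $T:\mathbb R^d\to\mathbb R^N$ is linear and $v_i\in\mathbb R^N$.

**Theorem 6.** *The class $\mathcal C_N$ contains every symmetric self-decomposable law on $\mathbb R^N$. Every $\mu\in\mathcal C_N$ satisfies (2), and hence the (B) inequality. Moreover, for all bodies $K,L$ and all $r,\lambda\in(0,1)$,*

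$$\mu(rK)\ge r^N\mu(K),\tag{7}$$

$$\mu\big((1-\lambda)K+\lambda L\big)^{1/N}\ge(1-\lambda)\,\mu(K)^{1/N}+\lambda\,\mu(L)^{1/N}.\tag{8}$$

On the line there is a converse, which also covers positive variables.

**Theorem 7.** *Let $(Y_t)$ be a real Lévy process that is either symmetric or nondecreasing. Then $|Y_t|\in\mathcal D$ for every $t>0$ if and only if $Y_1$ is self-decomposable.*

**Corollary 8.** *Let $(Y_t)_{t\in J}$ be a real process with $J$ countable, whose finite-dimensional laws are symmetric and self-decomposable. If $M=\sup_t|Y_t|$ is almost surely finite, then $M\in\mathcal D$. In particular, the distribution function of $M$ is log-concave, and it is absolutely continuous to the right of the left endpoint of its support.*

*Remark 9.* Proposition 3 uses (V) only in dimension $d+n$. Proposition 4, Theorem 7, Theorem 5 for $n=2$ and the self-decomposable case of Theorem 6 for $N=1$ do not depend on [9].

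### 3.3. Auxiliary Lemmas and Proofs

**Lemma 10.** *The classes $\mathcal D$ and $\mathcal D_1$ are closed under scaling and under convergence in law. Let $R\in\mathcal D$ be not almost surely zero, and let $\alpha\le\beta\le\infty$ be the endpoints of its support.*

*(a) $\mathbb P(R=0)=0$. On $(\alpha,\infty)$, $F$ is locally Lipschitz with right derivative $f=eF/x$, and $e>0$ on $(\alpha,\beta)$.*

*(b) $R\in\mathcal D_1$ if and only if $\liminf_{x\downarrow0}F(x)/x>0$. In that case $R$ has a density of the form $f(x)=m((x,\infty))$, where $m$ is a positive measure on $(0,\infty)$.*

*Proof.* Scaling is clear. For convergence in law, write the defining inequalities at $(rx,ry)$. They pass to the limit for all but countably many $r$, and we let $r\downarrow1$.

The function $A(u)=\log F(e^u)$ is concave and nondecreasing. If $F(0)>0$, it is bounded on $\mathbb R$, hence constant, and then $R=0$. It is locally Lipschitz on $(\log\alpha,\infty)$. If $e(x)=0$, then $F$ is constant on $[x,\infty)$, so $x\ge\beta$. This proves (a).

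Either condition in (b) makes $A$ finite everywhere. The concave function $A(u)-u$ is then nonincreasing if and only if it is bounded below near $-\infty$. In that case $f=e\cdot(F/x)$ is nonincreasing and right-continuous and tends to zero. Take $m=-df$. □

The next lemma is the heart of the article. Its integrand need not be log-concave, because $p$ and $q$ may be step functions, so (P) does not apply. Differentiating twice to reach a variance inequality is the classical approach of Brascamp and Lieb [12]. What is new is the identity (11).

**Lemma 11.** *Let $A:\mathbb R\to\mathbb R$ and $C:\mathbb R^2\to\mathbb R$ be concave and Lipschitz. Suppose that $p=A'(u)$ and $q=\partial_uC(u,t)$ take values in $[0,1]$, that $A$ is nonconstant and bounded above, and that $C(u,0)-\min(u,0)$ is bounded. Then*

$$I(t)=\int_{\mathbb R}e^{A(u)+C(u,t)-u}\,p(u)\,q(u,t)\,du\tag{9}$$

*is finite and log-concave on $\mathbb R$.*

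*Proof. Step 1: smoothing.* Put $w=e^{A+C-u}$. By concavity, $A(u)\le c+p_0\min(u,0)$ for some $c$ and some $p_0\in(0,1]$. Also, $C(u,t)-\min(u,0)$ is bounded when $t$ stays bounded. Hence $w\le c'e^{-p_0|u|}$, locally uniformly in $t$, and

$$p(-\infty)>0,\qquad p(+\infty)=0,\qquad q(-\infty,t)=1,\qquad q(+\infty,t)=0.$$

Convolve $A$ and $C$ with centered Gaussian densities of small variance, on $\mathbb R$ and $\mathbb R^2$ respectively. The smoothed functions satisfy the same hypotheses and converge uniformly to $A$ and $C$. By concavity, for each fixed $t$ their $u$-derivatives converge almost everywhere. So the integrals (9) converge, by dominated convergence.

We may therefore assume that $A$ and $C$ are smooth, with bounded derivatives of every positive order. We may also assume $C_{uu}<0$ everywhere, since after smoothing it is the convolution of a nonzero nonpositive measure with a strictly positive kernel.

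*Step 2: the second derivative.* Put

$$P=p(1-p),\qquad Q=q(1-q),\qquad \omega=P-p',\qquad s=p+q-1=w_u/w.$$

Then $P,Q\ge0$ and $p'\le0$, and $\omega$ does not depend on $t$. Integration by parts gives

$$I=\int pe^{A-u}\,\partial_u(e^C)\,du=\int w\,\omega\,du.$$

We have $I>0$, because $q>0$ everywhere and $p\not\equiv0$.

Fix $t$. The function $s$ has strictly negative derivative in $u$ and goes from $p(-\infty)>0$ to $-1$. So it has a unique zero $u_0$, which is simple. Define

$$b=C_t(u_0,t),\qquad g=C_t-b,\qquad v=g/s.$$

The function $v$ extends smoothly across $u_0$. It is bounded, because $|s|$ is bounded below away from $u_0$. Since $(I'-bI)^2\ge0$, differentiation under the integral gives

$$I''-\frac{I'^2}{I}\le I''-2bI'+b^2I=\int w\,\omega\,(C_{tt}+g^2)\,du.\tag{10}$$

*Step 3: an exact derivative.* We have $s(s+1-2p)=(p+q-1)(q-p)=P-Q$. Equivalently, $(1-2p)s-P=-(s^2+Q)$. It follows that

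$$P's-Ps_u=p'\big[(1-2p)s-P\big]-PC_{uu}=-p'(s^2+Q)-PC_{uu}.$$

Using $w_u=ws$, $gv=g^2/s$ and $g_u=C_{ut}$, we obtain

$$\begin{aligned}\partial_u(wPgv)&=w\big[Pg^2+2PC_{ut}v+(P's-Ps_u)v^2\big]\\&=w\big[\omega g^2-p'Qv^2-P(C_{uu}v^2-2C_{ut}v)\big].\end{aligned}$$

This holds for $u\neq u_0$, and at $u_0$ by continuity. The function $wPgv$ vanishes at $\pm\infty$. Integrating and adding $\int w\omega C_{tt}\,du$ yields

$$\int w\,\omega\,(C_{tt}+g^2)\,du=\int w\Big[P\big(C_{uu}v^2-2C_{ut}v+C_{tt}\big)+p'Qv^2-p'C_{tt}\Big]du.\tag{11}$$

The first term in the brackets is nonpositive because $C$ is concave. The second is nonpositive because $p'\le0\le Q$. The third is nonpositive because $p'\le0$ and $C_{tt}\le0$. By (10), $(\log I)''\le0$. □

The last lemma is needed only for nondecreasing processes. Its proof follows an argument familiar from reliability theory (compare Savits [13]).

**Lemma 12.** *If $R_1,R_2\in\mathcal D$ are independent, then $R_1+R_2\in\mathcal D$.*

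*Proof.* We may assume both variables are positive. Let $F_i^{-1}$ be their quantile functions. For $y<0$, the inequality $\log F_i^{-1}(e^y)\le u$ is equivalent to $y\le\log F_i(e^u)$. So $y\mapsto\log F_i^{-1}(e^y)$ is convex, and therefore so is

$$G(y_1,y_2)=\log\big(F_1^{-1}(e^{y_1})+F_2^{-1}(e^{y_2})\big).$$

By (P), the function

$$\mathbb P(R_1+R_2\le e^u)=\int_{(-\infty,0)^2}1_{\{G(y)\le u\}}\,e^{y_1+y_2}\,dy$$

is log-concave in $u$. □

**Proof of Proposition 3.** For $0\le j\le n$, let $\rho_j^\tau$ be the product of the law of $(Z,e^{\tau_1}X_1,\dots,e^{\tau_j}X_j)$ with Lebesgue measure in the last $n-j$ coordinates. We prove (5) for $\rho_j$ by induction on $j$. The case $j=0$ is (V), and $\rho_n^\tau=\mu^\tau$.

Let $F_i,f_i,m_i$ be attached to $|X_i|$ by Lemma 10. The density of $e^\theta X_i$ is, almost everywhere,

$$\tfrac12e^{-\theta}f_i(e^{-\theta}|x|)=\tfrac12e^{-\theta}\int 1_{\{|x|\le ae^\theta\}}\,m_i(da).\tag{12}$$

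In particular, every $\rho_j^\tau$ is a mixture of measures with even log-concave densities.

Assume (5) for $\rho_{j-1}$, and fix $K,L,\sigma,\tau$. For $t\in\mathbb R$, put $K_t=K^{1-t}L^t$ and $\tau(t)=(1-t)\sigma+t\tau$, and let $\theta(t)$ be the $j$th coordinate of $\tau(t)$. Write $x_j$ for the coordinate corresponding to $X_j$, and set

$$\Phi(a,t)=\tfrac12e^{-\theta(t)}\,\rho_{j-1}^{\tau(t)}\big(K_t\cap\{|x_j|\le ae^{\theta(t)}\}\big).\tag{13}$$

By (12) and Tonelli's theorem,

$$\rho_j^{\tau(t)}(K_t)=\int\Phi(a,t)\,m_j(da).\tag{14}$$

We apply Lemma 11 with $A(u)=\log F_j(e^u)$ and $C(u,t)=\log\Phi(e^u,t)$. The hypotheses on $A$ follow from A₁ and A₂. We check those on $C$.

*Concavity.* For $i=0,1$, let $M_i=K_{t_i}\cap\{|x_j|\le r_i\}$. Its support function is at most $h_K^{1-t_i}h_L^{t_i}$, and is at most $r_i$ at the two unit vectors of the $x_j$-axis. Hence

$$M_0^{1-\lambda}M_1^\lambda\subset K_{(1-\lambda)t_0+\lambda t_1}\cap\{|x_j|\le r_0^{1-\lambda}r_1^\lambda\}.$$

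Take $r_i=e^{u_i+\theta(t_i)}$. Since $\tau(t)$ and $\theta(t)$ are affine, the induction hypothesis shows that $C$ is concave.

*The Lipschitz bound.* The densities of $Z$ and of the $X_i$ are bounded below near the origin. So, for some constant $c$, the set in (13) with $a=e^u$ contains a cube of side $e^{-c(1+|u|+|t|)}$ on which the density of $\rho_{j-1}^{\tau(t)}$ is at least $e^{-c(1+|t|)}$. Thus

$$C(u,t)\ge-c'(1+|u|+|t|).$$

Every supporting affine function of $C$ obeys the same lower bound, so its slopes are bounded by $c'$. Hence $C$ is Lipschitz.

*The range of $q$.* By (P) and the mixture representation, the $x_j$-marginal of the restriction of $\rho_{j-1}^{\tau(t)}$ to $K_t$ has an even density that is nonincreasing on $(0,\infty)$. So $\Phi(\cdot,t)$ is nondecreasing and concave, with $\Phi(0+,t)=0$. This gives $0\le q=a\Phi_a/\Phi\le1$.

*The behavior at infinity.* The body $K_0=K$ is bounded, and $x_j$ is a Lebesgue coordinate of $\rho_{j-1}^\sigma$. Hence $\Phi(a,0)\le c''\min(a,1)$. Monotonicity and concavity give $\Phi(a,0)\ge\Phi(1,0)\min(a,1)$. So $C(u,0)-\min(u,0)$ is bounded.

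Finally, (14), Tonelli's theorem and the substitution $a=e^u$ give

$$\rho_j^{\tau(t)}(K_t)=\int_0^\infty f_j(a)\,\Phi_a(a,t)\,da=\int_{\mathbb R}e^{A+C-u}\,pq\,du.$$

By Lemma 11 this is log-concave in $t$. Comparing $t=0,\lambda,1$ gives (5) for $\rho_j$. □

**Proof of Proposition 4.** By hypothesis $|X|,|Y|\in\mathcal D$. For $b>0$, symmetry gives

$$H_b(x):=\mathbb P(|X+bY|\le x)=\tfrac12\mathbb P\big(\big||X|-b|Y|\big|\le x\big)+\tfrac12\mathbb P\big(|X|+b|Y|\le x\big).\tag{15}$$

*Step 1: if $|Y|$ is not constant, then $|X|\in\mathcal D_1$.* Let $\alpha$ be the left endpoint of the support of $|X|$, and let $\alpha'<\beta'$ be the endpoints of the support of $|Y|$. By Lemma 10(a), the density of $|Y|$ is bounded below on compact subsets of $(\alpha',\beta')$. So if $\mathbb P(b\alpha'<|X|<b\beta')>0$, then (15) gives $H_b(x)\ge cx$ for small $x$, with $c>0$. By Lemma 10(b),

$$\mathbb P(b\alpha'<|X|<b\beta')>0\quad\Longrightarrow\quad|X+bY|\in\mathcal D_1.\tag{16}$$

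If $\beta'=\infty$, the premise holds for all small $b$, because $|X|>0$ almost surely. If $\alpha=0$, it also holds for all small $b$, because $|X|$ has a positive density near zero. In both cases, letting $b\downarrow0$ gives $|X|\in\mathcal D_1$.

It remains to exclude the case $\alpha>0$, $\beta'<\infty$. Rescale $X$ and $Y$ so that $\alpha=\beta'=1$. Put $\delta=\mathbb P(|X|=1)$. Let $\gamma$ be the left limit at $1$ of the density of $|Y|$, which exists and is finite by Lemma 10(a).

Fix $z>0$, take $b=1+\varepsilon$ and $x=z\varepsilon$ in (15), and let $\varepsilon\downarrow0$. The second probability in (15) is eventually zero. On $\{|X|>1\}$, the first event requires

$$1<|X|\le1+(1+z)\varepsilon\qquad\text{and}\qquad|Y|\ge\frac{1-z\varepsilon}{1+\varepsilon},$$

which has probability $o(1)\,O(\varepsilon)$. On $\{|X|=1\}$, it says that $|Y|$ lies in a subinterval of $[0,1]$ that shrinks to $1$ and has length $\varepsilon(z+\min(z,1))/(1+\varepsilon)$. Therefore

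$$\lim_{\varepsilon\downarrow0}\frac{H_{1+\varepsilon}(z\varepsilon)}{\varepsilon}=\frac{\delta\gamma}{2}\big(z+\min(z,1)\big).\tag{17}$$

For small $\varepsilon$ we have $b\alpha'<1<b$, so (16) applies. Hence, for a fixed large $M$,

$$\frac{H_{1+\varepsilon}(\varepsilon)}{\varepsilon}\ge\frac{H_{1+\varepsilon}(M)}{M}\ge\frac{\mathbb P(|X|+2|Y|\le M)}{M}>0.$$

Thus $\delta\gamma>0$. By (3), $H_{1+\varepsilon}(2\varepsilon)^2\ge H_{1+\varepsilon}(\varepsilon)H_{1+\varepsilon}(4\varepsilon)$. With (17), this gives $3^2\ge2\cdot5$, a contradiction.

*Step 2.* If $|X|$ and $|Y|$ were both constant, some $|X+bY|$ would vanish with probability exactly $\frac12$, contrary to Lemma 10(a). So one of them, say $|Y|$, is not constant. By Step 1, $|X|\in\mathcal D_1$. Then $|X|$ has a density and is not constant. Step 1 with the roles exchanged gives $|Y|\in\mathcal D_1$. □

**Proof of Theorem 5.** Assume (i), and apply Proposition 3 with $d=0$. The choice $\sigma=\tau=0$ gives (ii), and the choice $K=L$ gives (iii). Each of (ii) and (iii) implies (iv), by considering dilates of the unit ball. Every seminorm is a pointwise limit of norms, so (iv) implies (v) by Lemma 10. Proposition 4 shows that (v) implies (i). □

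**Proof of Theorem 6.** *Step 1: the laws (6).* Such a law $\mu$ is the image of $\mu^0$ under a linear map $S:\mathbb R^{d+n}\to\mathbb R^N$. Let $K'$ and $L'$ be the intersections of $S^{-1}K$ and $S^{-1}L$ with a large centered ball. Since $h_{K'}(S^*\xi)\le h_K(\xi)$, and likewise for $L$,

$$S\big(K'^{\,1-\lambda}L'^{\,\lambda}\big)\subset K^{1-\lambda}L^\lambda.$$

Apply Proposition 3 to $K',L'$ and let the radius of the ball tend to infinity. This gives (2).

By (12) and (P), $\mu$ is a mixture of laws with even log-concave densities on subspaces of dimension $k\le N$. Such a density is nonincreasing along rays, so the mass it gives to $rK$ is at least $r^k$ times the mass of $K$. This proves (7).

*Step 2: weak limits.* If $\mu_l\to\mu$ weakly, then for every body $K$ and every $\varepsilon>0$,

$$\mu(K)\le\liminf_l\mu_l((1+\varepsilon)K)\le\limsup_l\mu_l((1+\varepsilon)K)\le\mu((1+\varepsilon)K).$$

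Apply (2) and (7) for $\mu_l$ to the bodies dilated by $1+\varepsilon$. Letting $l\to\infty$ and then $\varepsilon\downarrow0$ proves (2) and (7) throughout $\mathcal C_N$.

*Step 3: inequality (8).* This deduction is due to Livshyts, Marsiglietti, Nayar and Zvavitch [14]. By (7), the numbers $a=\mu(K)^{1/N}$ and $b=\mu(L)^{1/N}$ are positive. Put

$$M=(1-\lambda)a+\lambda b,\qquad\theta=\frac{\lambda b}{M},\qquad r=\Big(\frac{1-\lambda}{1-\theta}\Big)^{1-\theta}\Big(\frac\lambda\theta\Big)^\theta=\frac{M}{a^{1-\theta}b^\theta}.$$

The arithmetic–geometric mean inequality gives $r\le1$ and $rK^{1-\theta}L^\theta\subset(1-\lambda)K+\lambda L$. By (7) and (2), the last set has measure at least $(ra^{1-\theta}b^\theta)^N=M^N$.

*Step 4: self-decomposable laws.* Let $\mu$ be symmetric and self-decomposable. Its characteristic function is $e^{-\Psi}$, where

$$\Psi(z)=\tfrac12\langle z,\Sigma z\rangle+\int(1-\cos\langle z,x\rangle)\,\nu(dx)$$

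and $\nu$ has the form (4). Take $k_\xi$ right-continuous. It tends to zero at infinity for almost every $\xi$, so $k_\xi(r)=\kappa_\xi((r,\infty))$ for a positive measure $\kappa_\xi$. Let $\eta$ be the image of $\varsigma(d\xi)\kappa_\xi(da)$ under $(\xi,a)\mapsto a\xi$. Tonelli's theorem gives the standard representation

$$\Psi(z)=\tfrac12\langle z,\Sigma z\rangle+\int\chi(\langle z,y\rangle)\,\eta(dy),\qquad\chi(x)=\int_0^1(1-\cos rx)\,\frac{dr}{r}.\tag{18}$$

The measure $\eta$ is finite away from the origin, since $\eta(|y|>2\varepsilon)\log2\le\nu(|x|>\varepsilon)$.

The function $\chi$ is continuous and nonnegative, and $\mathcal C_N$ is weakly closed. By monotone convergence and Lévy's continuity theorem, it suffices to treat $\eta$ supported in a compact annulus. By weak approximation of $\eta$ on that annulus, it then suffices to treat a finite sum $\eta=\sum_ic_i\delta_{y_i}$ with $c_i>0$.

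For an integer $k\ge c$, let $W_{c,k}$ be $U^{k/c}$ multiplied by an independent symmetric sign. By Section 2.2, $|W_{c,k}|\in\mathcal D_1$. As $k\to\infty$,

$$k\big(1-\mathbb E\cos xW_{c,k}\big)=c\int_0^1(1-\cos rx)\,r^{c/k-1}\,dr\longrightarrow c\,\chi(x).\tag{19}$$

Take a standard Gaussian vector $Z$ and independent copies $W^{(i,l)}$ of $W_{c_i,k}$. The vectors

$$\Sigma^{1/2}Z+\sum_i\sum_{l=1}^kW^{(i,l)}\,y_i$$

have the form (6). By (19), their characteristic functions converge to $e^{-\Psi}$. Hence $\mu\in\mathcal C_N$. □

**Proof of Theorem 7.** Suppose that $Y_1$ is self-decomposable. By (S), so is every $Y_t$.

*The symmetric case.* Step 1 above, with $d=0$, $n=2$ and $N=1$, shows that the symmetric laws with $|X|\in\mathcal D_1$ are closed under convolution. This uses (V) only in the plane. The class is also closed under scaling and weak limits, so by the central limit theorem it contains the centered Gaussian laws. The approximation of Step 4 now gives $|Y_t|\in\mathcal D_1$.

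*The nondecreasing case.* As in (18), there are $b\ge0$ and a positive measure $\eta$ on $(0,\infty)$ such that

$$-\log\mathbb Ee^{-zY_t}=bz+\int\Big(\int_0^1(1-e^{-rzy})\,\frac{dr}{r}\Big)\eta(dy),\qquad z\ge0.$$

Repeat Step 4 with Laplace transforms and without the random signs. This shows that $Y_t$ lies in the weak closure of the laws of $b$ plus a finite sum of independent variables of the form $yU^{k/c}$. All these summands belong to $\mathcal D$. Lemmas 12 and 10 give $Y_t\in\mathcal D$.

*The converse.* Suppose that $|Y_t|\in\mathcal D$ for all $t>0$. Let $\nu$ be the Lévy measure, and put $\bar\nu(x)=\nu(\{|y|>x\})$. At each continuity point $x>0$ of $\bar\nu$, we have $t^{-1}\mathbb P(|Y_t|>x)\to\bar\nu(x)$ as $t\downarrow0$ (see [11, Corollary 8.9]). Hence

$$-t^{-1}\log\mathbb P(|Y_t|\le e^u)\longrightarrow\bar\nu(e^u)$$

for all but countably many $u$. The left side is convex in $u$. By right-continuity, $\bar\nu(e^u)$ is convex on $\mathbb R$. It is also finite and decreases to zero, so

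$$\bar\nu(x)=\int_x^\infty k(r)\,\frac{dr}{r}$$

with $k\ge0$ nonincreasing. Since $\nu$ is symmetric or carried by $(0,\infty)$, it has the form (4). By (S), $Y_1$ is self-decomposable. □

**Proof of Corollary 8.** By Theorem 6 applied to cubes, the maximum of $|Y_t|$ over any finite subset of $J$ belongs to $\mathcal D$. Along an exhausting sequence of subsets these maxima increase to $M$, so $M\in\mathcal D$ by Lemma 10. Log-concavity follows from (3) and the arithmetic–geometric mean inequality. Absolute continuity follows from Lemma 10(a). □

## 4. Conclusion

The elasticity function does not always decrease. For two or more independent, symmetric, nondegenerate variables, it decreases for every norm of the vector exactly when each absolute value has a nonincreasing elasticity bounded by one. Given the inequality for volume in [9], this one-dimensional condition is equivalent to the logarithmic Brunn–Minkowski inequality for the joint law. The inequality then passes to sums and limits, and reaches all symmetric self-decomposable laws.

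On the line, among symmetric or nondecreasing Lévy processes, nonincreasing elasticity at all times is equivalent to self-decomposability. Two questions are not settled here: the equality cases in (5), and the description of all symmetric Lévy processes in dimension $N\ge2$ that satisfy (2) at every time.

## Data Availability

No data were used in this study.
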